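\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mcal}{\mathcal{M}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A quadratic cost barrier for Hermite interpolation with black-box retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retraction-based Hermite interpolation builds a manifold curve with prescribed points and velocities from calls to a retraction and its inverse. This work asks how many calls are needed. We consider deterministic methods that work for every retraction, access the manifold only through these two maps, and stay within distance $O(h)$ of the data, where $h$ is the step size. If errors in the calls are amplified by a bounded factor, then approximating one value of a smooth curve to order $2N$ from $N$ points and $N$ velocities takes at least $N^2$ calls, preprocessing included. An explicit interpolant attains this order with $N^2+N-1$ calls. If amplification by $h^{-a}$ is tolerated, with $0\le a\le N-1$, the optimal number is $\Theta(N^2/(1+a))$. For $N=2$ the barrier is attained: we give a fourth-order interpolant that matches the data exactly with four calls, where the scheme of S\'eguin and Kressner uses eighteen. The lower bounds concern the worst case over retractions, not a particular one such as the exponential map.
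\end{abstract}

\section{Introduction}

Curves on manifolds are often known through samples of their position and velocity. Examples are the output of a time integrator on the manifold of fixed-rank matrices and the solution path of a parametric optimization problem. On many such manifolds the exponential and logarithmic maps are expensive, while a retraction $R$ and its inverse are affordable. S\'eguin and Kressner~\cite{SK} showed that these two maps suffice for Hermite interpolation, and their interpolant has since been used in a time integrator~\cite{SCK}.

The cost of such a method is naturally measured by the number of calls to $R$ and $R^{-1}$. Without velocities, high order is cheap. One maps $2N$ points to the tangent space at one of them, interpolates there and retracts, which gives order $2N$ with $2N$ calls. In Euclidean space, $N$ points and $N$ velocities serve equally well. We show that this equivalence breaks down when the retraction is a black box.

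\paragraph{Related work.} Existing methods deal with velocities in three ways.

(i) The de Casteljau algorithm encodes them in control points; see~\cite{PN} for the geodesic version. The retraction-based Hermite (RH) scheme of~\cite{SK} is of this kind. On one interval it makes 6 calls offline and 12 calls online, that is, for each evaluation \cite[Algorithms~1 and~2]{SK}. Its error is proved to be $O(h^4)$ under a boundedness assumption on the derivatives of the interpolant. It was selected as the cheapest fourth-order member that its authors could find in a family of such constructions.

(ii) Tangent space methods move all velocities to one tangent space, which requires the differential of the logarithm or of the inverse retraction~\cite{Z,ZB,LNZ}. Zimmermann~\cite{Z} approximates it by central differences. This takes 5 calls offline and one online, but one velocity is matched only approximately. Jensen and Zimmermann~\cite{JZ} work out the differential for particular retractions on the Stiefel manifold.

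(iii) Blending methods combine curves that start from different data points. Rodrigues, Silva Leite and Jakubiak~\cite{RSJ} match velocities in this way. Gousenbourger, Massart and Absil~\cite{GMA} fit position data by blending polynomial curves from two tangent spaces, with 4 calls online. Our constructions build on this idea.

Oracle lower bounds are known for optimization on manifolds, see e.g.~\cite{CB}, but we are not aware of a published one for Hermite interpolation with retractions. Our proof uses a duality argument that is standard in optimal recovery~\cite{MR}. It also uses a rank inequality whose error-free form follows from the apolarity argument of Ranestad and Schreyer~\cite{RS} and Derksen and Teitler~\cite{DT}. We need a version that tolerates errors and unbounded weights, and prove it directly.

\paragraph{Contribution.} We consider deterministic, possibly adaptive and nonlinear schemes that work for every retraction, see the manifold only through $R$ and $R^{-1}$, and stay within $O(h)$ of the data. For $N<m\le 2N$, we prove that order $m$ with error amplification $O(h^{-a})$ requires at least $N(m-N)/(1+a)$ calls. Half of this bound holds if the scheme only has to work for second-order retractions. For $a=0$ the general bound is sharp up to a factor $1+1/N$. For $m=2N$ and $a\le N-1$ it is sharp up to an absolute constant.

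In the setting of~\cite{SK}, where $N=2$ and $m=4$, the answer is exact. We give an interpolant with one offline and three online calls. It matches the data exactly and has order four for every $C^4$ curve, with no assumption on its own derivatives. No scheme of the above kind with bounded amplification has order four with fewer calls in total. Among schemes built from fixed linear combinations, as the RH scheme is, none matches the data exactly with fewer online calls.

\paragraph{Outline.} Section~\ref{s:model} defines the class of schemes and states the main theorem. Section~\ref{s:upper} constructs the interpolants, and Section~\ref{s:lower} proves the lower bounds.

\paragraph{Mathematical setting.} Let $\mcal$ be a Riemannian manifold of dimension $D\ge1$ with distance $d$. A retraction is a smooth map $(x,w)\mapsto R_x(w)\in\mcal$, defined near the zero section of $T\mcal$, with $R_x(0)=x$ and $\D R_x(0)=I$~\cite{AMS}. The inverse $R_x^{-1}(y)$ is defined and smooth for $(x,y)$ near the diagonal. A retraction is of second order if it agrees with the exponential map up to $O(\norm{w}^3)$. We identify tangent vectors with their coordinates in a smooth local orthonormal frame. Smooth means $C^\infty$.

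\begin{problem}\label{pb}
Fix $N\ge2$, nodes $t_1<\dots<t_N$ and $t\in\Rbb$. Given the samples
\[
p_i=\gamma(ht_i),\qquad v_i=h\dot\gamma(ht_i),\qquad i=1,\dots,N,
\]
of a smooth curve $\gamma$ defined near $0$, compute $H(t)\in\mcal$ with $d(H(t),\gamma(ht))=O(h^m)$ as $h\to0$.
\end{problem}

When $t$ varies, one also asks for the \emph{Hermite conditions}
\begin{equation}\label{eq:hermite}
H(t_i)=p_i,\qquad \dot H(t_i)=v_i,\qquad i=1,\dots,N.
\end{equation}
Our main lower bound does not assume them. We restrict the integer $m$ to $N<m\le2N$, because order $N$ needs no velocities and order $2N+1$ is impossible even in $\Rbb$.

\section{Black-box schemes and their cost}\label{s:model}

An \emph{instance} consists of a metric, an orthonormal frame, a retraction and a curve on a manifold of dimension $D$. A \emph{compact family} is a family of instances that depends smoothly on a parameter $\theta$ from a compact subset of a Euclidean space.

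\begin{definition}\label{def:scheme}
A \emph{scheme} is a deterministic procedure that knows $D$, $h$, $t$ and the nodes. It receives names for the points $p_i$ and the coordinates of the vectors $v_i$, and it can make two kinds of \emph{calls}:
\begin{itemize}[label=-]
\item given a named point $x$ and the coordinates of $w\in T_x\mcal$, obtain a name for $R_x(w)$;
\item given named points $x,y$, obtain the coordinates of $R_x^{-1}(y)$.
\end{itemize}
Names only reveal whether two points are equal. All computations with numbers are free, and each call may depend in any way on earlier answers. The output $H(t)$ is a named point.
\end{definition}

The differential of $R^{-1}$ can be approximated by a difference quotient with a very small step, at the price of amplifying the errors of the calls. The next definition accounts for this.

\begin{definition}\label{def:type}
Let $a\ge0$. A scheme is of \emph{type $(m,a)$} if, for every compact family, there are $\kappa,\Lambda,\bar h>0$ with the following property. For every member of the family, every $0<h<\bar h$, and arbitrary errors of size at most $h^{m+a}$ in the answers, all calls are well defined and
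\begin{enumerate}[label=(\roman*)]
\item (locality) every call $R_x(w)$ has $\norm{w}\le\Lambda h$;
\item (accuracy) $d(H(t),\gamma(ht))\le\kappa h^m$.
\end{enumerate}
We let $K_a(m)$ denote the least $K$ for which some scheme of type $(m,a)$ never makes more than $K$ calls.
\end{definition}

Thus $a=0$ describes stable schemes, and $h^{-a}$ is the tolerated amplification. The number $K_a(m)$ may depend on $D$, $t$ and the nodes, but the following bounds involve only $N$, $m$ and $a$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $N<m\le2N$, $a\ge0$, and suppose that $t$ is not a node. Then
\begin{gather}
N(m-N)\le K_0(m)\le(N+1)(m-N)-1,\label{eq:stable}\\
\frac{N(m-N)}{1+a}\le K_a(m)\le N+2(N-1)\left\lceil\frac{m-1}{1+a}\right\rceil.\label{eq:tradeoff}
\end{gather}
For $N=2$ we have $K_0(4)=4$.
\end{theorem}

For the maximal order this gives $N^2\le K_0(2N)\le N^2+N-1$, and
\[
\frac{N^2}{1+a}\le K_a(2N)\le\frac{7N^2}{1+a}\qquad\text{for }0\le a\le N-1 .
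\]
The upper bounds are proved in Theorems~\ref{thm:four} and~\ref{thm:blend} and Proposition~\ref{prop:fd}. The lower bounds are proved in Theorem~\ref{thm:lower}.

Most geometric constructions, including the RH scheme, have the following simple form.

\begin{definition}\label{def:linear}
A scheme is \emph{linear} if it is a fixed list of calls, independent of the data, $h$ and $t$, of the following kind. Each point in a call is a specified data point or the result of a specified earlier call. The vector in a call $R_x(w)$ is a linear combination of the vectors attached to $x$, with coefficients that are smooth functions of $t$ alone. The vectors attached to $x$ are the results of earlier calls $R_x^{-1}(\cdot)$ and, if $x$ is the data point $p_i$, the velocity $v_i$. A call is \emph{offline} if all coefficients in it, and in the calls on which it depends, are constant. Otherwise it is \emph{online}.
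\end{definition}

For linear schemes, Definition~\ref{def:type} asks for nothing beyond the usual notion of order.

\begin{lemma}\label{lem:linear}
Suppose that a linear scheme with exact answers has error $O(h^m)$ at $t$ on each individual instance. Then it is of type $(m,0)$.
\end{lemma}
\begin{proof}
Consider a compact family. After covering the parameter set by finitely many compact pieces, we may work in one chart. Let $\varepsilon$ collect the errors of the answers in this chart. For $h=0$ and $\varepsilon=0$, all points in the scheme equal $\gamma(0)$ and all vectors vanish. Hence, for small $h$ and $\varepsilon$, all calls are defined and all intermediate quantities are smooth functions of $(\theta,h,\varepsilon)$. In particular, all vectors are $O(h+\norm{\varepsilon})$, and the errors move the output by $O(\norm{\varepsilon})$.

For $\varepsilon=0$, the difference $H(t)-\gamma(ht)$ is smooth in $(\theta,h)$. By assumption, its Taylor coefficients in $h$ of order less than $m$ vanish for each $\theta$. It is therefore $O(h^m)$ uniformly in $\theta$.
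\end{proof}

\section{Interpolation with few calls}\label{s:upper}

\subsection{Order four with four calls}

Let $N=2$, $t_1=0$ and $t_2=1$. Algorithm~\ref{alg:four} blends a curve drawn from $p_2$ with the velocity at $p_1$. Its rational coefficients are chosen to cancel the leading nonlinear term of the map $R_{p_1}^{-1}\circ R_{p_2}$.

\begin{algorithm}[ht]
\caption{Hermite interpolation with four calls}\label{alg:four}
\textbf{Input:} $(p_1,v_1),(p_2,v_2)\in T\mcal$ and $t<2$.
\begin{algorithmic}[1]
\State $w=R_{p_2}^{-1}(p_1)$; \Comment{offline, $1\times R^{-1}$}
\State $y(t)=R_{p_2}\Big(\dfrac{(t-1)v_2+(t-1)^2w}{(2-t)^2}\Big)$; \Comment{online, $1\times R$}
\State \Return $H(t)=R_{p_1}\big(t(1-t)^2v_1+t^2(2-t)^2R_{p_1}^{-1}(y(t))\big)$; \Comment{online, $1\times R^{-1}+1\times R$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:four}
The curve $H$ of Algorithm~\ref{alg:four} satisfies~\eqref{eq:hermite} whenever it is defined on $[0,1]$. Let $\gamma$ be of class $C^4$ near a compact interval $I$, and let $J\subset(-\infty,2)$ be a compact interval. Then there are $\kappa,\bar h>0$ such that, for $0<h<\bar h$, $s\in I$ and the data $p_i=\gamma(s+ht_i)$, $v_i=h\dot\gamma(s+ht_i)$, the curve $H$ is defined on $J$ and
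\[
\max_{t\in J}d(H(t),\gamma(s+ht))\le\kappa h^4 .
\]
\end{theorem}
\begin{proof}
Near $t=0$, the argument of the last retraction is $tv_1+O(t^2)$, so $H(0)=p_1$ and $\dot H(0)=v_1$. Near $t=1$, we have $t^2(2-t)^2=(1-(1-t)^2)^2$, so this argument is $R_{p_1}^{-1}(y(t))+O((1-t)^2)$. Hence $H(1)=y(1)=p_2$ and $\dot H(1)=\dot y(1)=v_2$.

For the error bound, all estimates below are uniform in $s\in I$ and $t\in J$ by compactness. All vectors in the algorithm are $O(h)$, so the calls are defined for small $h$. Put
\[
g(t)=R_{p_1}^{-1}(\gamma(s+ht)),\qquad \Psi=R_{p_1}^{-1}\circ R_{p_2},\qquad A=\D\Psi(0),\qquad B=\tfrac12\D^2\Psi(0).
\]
Then $g(0)=0$, $\dot g(0)=v_1$, $g(1)=\Psi(0)$, $\dot g(1)=Av_2$ and $g^{(4)}=O(h^4)$. The map $\Psi$ depends smoothly on $(p_1,p_2)$ and is the identity for $p_1=p_2$. Its second and third derivatives are therefore $O(h)$, and
\begin{equation}\label{eq:psi}
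\Psi(\xi)=g(1)+A\xi+B(\xi,\xi)+O(h^4)\qquad\text{for }\xi=O(h).
\end{equation}
Taylor expansion of $R_{p_2}^{-1}(\gamma(s+ht))$ at $t=1$ gives $w=-v_2+O(h^2)$. Since $\Psi(w)=0$ and $B=O(h)$, it follows from~\eqref{eq:psi} that
\begin{equation}\label{eq:Aw}
Aw+B(v_2,v_2)=-g(1)+O(h^4).
\end{equation}
The vector in line~2 is $\xi=bv_2+cw$, where $b=(t-1)/(2-t)^2$ and $c=(t-1)^2/(2-t)^2$. These coefficients satisfy $(b-c)^2=c$. As $\xi=(b-c)v_2+O(h^2)$, we get $B(\xi,\xi)=cB(v_2,v_2)+O(h^4)$. Now \eqref{eq:psi} and~\eqref{eq:Aw} yield
\[
R_{p_1}^{-1}(y(t))=\Psi(\xi)=(1-c)g(1)+b\dot g(1)+O(h^4).
\]
The argument of the last retraction thus equals
\[
t(1-t)^2\dot g(0)+t^2(3-2t)g(1)+t^2(t-1)\dot g(1)+O(h^4).
\]
The first three terms form the cubic Hermite interpolant of $g$, which is $g(t)+O(h^4)$. Applying the Lipschitz map $R_{p_1}$ completes the proof.
\end{proof}

Used interval by interval, Algorithm~\ref{alg:four} gives a globally $C^1$ interpolant of order four. Any two nodes can be mapped to $0$ and $1$ by an affine change of parameter, and exchanging them covers the case $t\ge2$. By Lemma~\ref{lem:linear}, we conclude that $K_0(4)\le4$ for $N=2$ and every $t$.

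\subsection{Higher order by blending}

Put $n=m-N$. For $i=1,\dots,n$, let $P_i$ be the polynomial of degree at most $N$ with values in $T_{p_i}\mcal$ such that
\[
P_i(t_i)=0,\qquad \dot P_i(t_i)=v_i,\qquad P_i(t_j)=R_{p_i}^{-1}(p_j)\quad(1\le j\le N,\ j\ne i).
\]
Each curve $y_i(t)=R_{p_i}(P_i(t))$ uses only one velocity and has order $N+1$. We blend these curves with the Lagrange basis polynomials $\ell_1,\dots,\ell_n$ of the nodes $t_1,\dots,t_n$:
\begin{equation}\label{eq:blend}
H(t)=R_{p_1}\Big(\ell_1(t)P_1(t)+\sum_{i=2}^n\ell_i(t)R_{p_1}^{-1}(y_i(t))\Big).
\end{equation}
This linear scheme makes $n(N-1)$ calls offline and $2n-1$ calls online, for a total of $(N+1)n-1$.

\begin{theorem}\label{thm:blend}
The scheme~\eqref{eq:blend} is of type $(m,0)$. It satisfies $H(t_j)=p_j$ for $j\le N$ and $\dot H(t_j)=v_j$ for $j\le n$. In particular, it satisfies~\eqref{eq:hermite} for $m=2N$.
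\end{theorem}
\begin{proof}
Let $z_i=R_{p_1}^{-1}\circ y_i$, so that $z_1=P_1$ and $H=R_{p_1}(\sum_i\ell_iz_i)$. All $z_i$ take the value $R_{p_1}^{-1}(p_j)$ at $t_j$, and $\sum_i\ell_i=1$. Hence $H(t_j)=p_j$. For $j\le n$, the derivative of $\sum_i\ell_iz_i$ at $t_j$ is $\dot z_j(t_j)$, which gives $\dot H(t_j)=\dot y_j(t_j)=v_j$.

By Lemma~\ref{lem:linear}, it remains to bound the error on one instance with exact answers. The idea is to let the base point move along $\gamma$. Write
\[
s=ht,\qquad s_j=ht_j,\qquad \omega=\prod_{j=1}^N(s-s_j)=O(h^N),\qquad L(\sigma,\tau)=R_{\gamma(\sigma)}^{-1}(\gamma(\tau)).
\]
Let $\pi(\sigma)$ be the value at $s$ of the polynomial of degree at most $N$ that interpolates $L(\sigma,\cdot)$ at $\sigma,s_1,\dots,s_N$, counted with multiplicity. Since $\partial_\tau L(\sigma,\sigma)=\dot\gamma(\sigma)$, we have $\pi(s_i)=P_i(t)$. Newton's remainder formula reads
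\[
\pi(\sigma)=L(\sigma,s)-(s-\sigma)\,\omega\,E(\sigma),
\]
where $E(\sigma)$ is the divided difference of $L(\sigma,\cdot)$ at $\sigma,s_1,\dots,s_N,s$. By the Hermite--Genocchi formula~\cite{dB}, $E(\sigma)$ is an integral of $\partial_\tau^{N+1}L(\sigma,\cdot)$ over convex combinations of these points. Each derivative of $E$ is therefore bounded near $\sigma=0$, uniformly in $h$.

Next put $\Phi(\sigma,w)=R_{p_1}^{-1}(R_{\gamma(\sigma)}(w))$ and $z=R_{p_1}^{-1}(\gamma(s))$. For every small $\sigma$ we have $\Phi(\sigma,L(\sigma,s))=z$. Consequently $\Phi(\sigma,\pi(\sigma))=z-\omega f(\sigma)$, where
\[
f(\sigma)=(s-\sigma)\int_0^1\D_w\Phi\big(\sigma,L(\sigma,s)-\lambda(s-\sigma)\omega E(\sigma)\big)[E(\sigma)]\,\dd\lambda .
\]
Each derivative of $f$ is bounded near $0$, uniformly in $h$, and $f(s)=0$. The error bound for Lagrange interpolation at $s_1,\dots,s_n$ gives $\sum_i\ell_i(t)f(s_i)=f(s)+O(h^n)=O(h^n)$. Since $z_i(t)=\Phi(s_i,\pi(s_i))$, we obtain
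\[
\sum_{i=1}^n\ell_i(t)z_i(t)=z-\omega\sum_{i=1}^n\ell_i(t)f(s_i)=z+O(h^{N+n}).
\]
Applying $R_{p_1}$ shows that the error is $O(h^m)$.
\end{proof}

\subsection{Trading stability for calls}

The upper bound in~\eqref{eq:tradeoff} comes from the finite difference approach of~\cite{Z}, with the step and the order of the difference formula adapted to $a$.

\begin{proposition}\label{prop:fd}
Let $k=\lceil(m-1)/(1+a)\rceil$. There is a scheme of type $(m,a)$ with $N+2k(N-1)$ calls.
\end{proposition}
\begin{proof}
Let $g(t)=R_{p_1}^{-1}(\gamma(ht))$, so that $g(t_1)=0$ and $\dot g(t_1)=v_1$. For $i\ge2$, the function
\[
F_i(\sigma)=R_{p_1}^{-1}\big(R_{p_i}(\sigma\dot\gamma(ht_i))\big)
\]
has uniformly bounded derivatives of each order, and $g(t_i)=F_i(0)$, $\dot g(t_i)=h\dot F_i(0)$. Compute $F_i(0)$ with one call, and $F_i(lh^{1+a})=R_{p_1}^{-1}(R_{p_i}(lh^av_i))$ for $l=1,\dots,k$ with $2k$ calls. These values have errors $O(h^{m+a})$. The one-sided difference formula of order $k$ then yields $\dot g(t_i)$ with error
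\[
h\cdot O\big(h^{k(1+a)}+h^{m+a}/h^{1+a}\big)=O(h^m).
\]
The Hermite polynomial of degree $2N-1$ for these approximate data is $g(t)+O(h^m)$ at $t$, and one more call maps it to $\mcal$. All vectors are $O(h)$, and all estimates are uniform on compact families.
\end{proof}

Only the last call of this scheme depends on $t$. The quadratic cost can therefore be paid in preprocessing, but the next section shows that it cannot be avoided.

\section{Lower bounds}\label{s:lower}

\begin{theorem}\label{thm:lower}
Let $N<m\le2N$ and $a\ge0$, and suppose that $t$ is not a node. If a scheme of type $(m,a)$ makes at most $K$ calls, then
\[
K\ge\frac{N(m-N)}{1+a}.
\]
If Definition~\ref{def:type} is only required for families of second-order retractions, then $K$ is at least half of this number.
\end{theorem}

The proof takes place on an interval. There, an inverse retraction is a function of two variables, and each call reveals one of its values. The velocities depend on the derivative of this function across the diagonal. We show that an accurate scheme gives rise to a quadrature rule that recovers a combination of these derivatives from values off the diagonal, and that such a rule needs many points.

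Throughout, we set $\nu=1$ for the first assertion and $\nu=2$ for the second. We take $D=1$. For $D>1$, take the product with Euclidean space $\Rbb^{D-1}$, with the retraction $x+w$ and the constant curve $0$ in the second factor. The answers in that factor are the same for all instances below, so the argument is unchanged.

\subsection{A family of instances}

Let $V$ be the space of pairs $\theta=(\varphi,Q)$ of real polynomials such that $\varphi(x)$ has degree at most $m-1$, while $Q(x,u)$ has total degree at most $m-2$ and contains only powers of $u$ that are divisible by $\nu$. Let $\norm{\theta}$ be the sum of the absolute values of all coefficients. On $\mcal=(-1,1)$, define
\[
X(x)=x+\varphi(x),\qquad L_\theta(x,y)=(y-x)\Big(1+Q\big(\tfrac{x+y}{2},\,y-x\big)\Big).
\]
Fix $\varepsilon_0>0$ so small that, for $\norm{\theta}\le\varepsilon_0$ and $x,y\in\mcal$, we have $|\varphi(x)|\le1/4$ and both $X'(x)$ and $\partial_yL_\theta(x,y)$ lie in $[1/2,2]$. Note that $\partial_yL_\theta(x,x)=1+Q(x,0)$.

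The instance with parameter $\theta$ has the metric $(1+Q(x,0))^2\dd x^2$, the unit frame $e(x)=(1+Q(x,0))^{-1}\partial_x$, and
\[
R_x^{-1}(y)=L_\theta(x,y)\,e(x),\qquad \gamma_\theta=X^{-1}.
\]
The differential of $R_x^{-1}$ at $x$ is the identity, so this defines a retraction. For $\nu=2$ it is of second order, because the midpoint rule gives
\[
\int_x^y(1+Q(\xi,0))\,\dd\xi=L_\theta(x,y)+O(|y-x|^3),
\]
and the left-hand side is the coordinate of the Riemannian logarithm. These instances form a compact family. For $\theta=0$ we have $R_x(w)=x+w$ and $\gamma_0(s)=s$.

Let $W_h\subset V$ be the linear subspace defined by
\begin{equation}\label{eq:W}
\varphi(ht_i)=0,\qquad \varphi'(ht_i)=Q(ht_i,0),\qquad i=1,\dots,N.
\end{equation}
For $\theta\in W_h$ with $\norm{\theta}\le\varepsilon_0$, we have $\gamma_\theta(ht_i)=ht_i$ and $\dot\gamma_\theta(ht_i)=e(ht_i)$. All these instances thus present the same data to the scheme.

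\subsection{From a scheme to a quadrature rule}

\begin{lemma}\label{lem:quadrature}
Under the assumptions of Theorem~\ref{thm:lower}, there are a vector $c\in\Rbb^N$ with at least $m-N$ nonzero entries, a sequence $h\to0$, and real numbers $\lambda_j=O(h^{-a})$, $\xi_j=O(1)$ and $u_j$, $j=1,\dots,K$, depending on $h$, such that
\begin{align}
\sum_{j=1}^K\lambda_j\xi_j^\alpha u_j&\longrightarrow\sum_{i=1}^Nc_it_i^\alpha &&\text{for }0\le\alpha\le m-2,\label{eq:q0}\\
\sum_{j=1}^K\lambda_j\xi_j^\alpha u_j^{k+1}&=O(h^{m-1-\alpha-k})&&\text{for }\alpha\ge0,\ k>0,\ \nu\mid k,\ \alpha+k\le m-2.\label{eq:qk}
\end{align}
\end{lemma}
\begin{proof}
Run the scheme on the instance $\theta=0$ with exact answers, adding dummy calls if there are fewer than $K$. The $j$th call concerns two points $x_j,y_j$. It either returns $y_j=R_{x_j}(y_j-x_j)$ or returns $R_{x_j}^{-1}(y_j)=y_j-x_j$. Write $(x_j+y_j)/2=h\xi_j$ and $y_j-x_j=hu_j$. By locality, $\xi_j$ and $u_j$ are bounded. Define the linear functionals
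\[
\delta_j(\theta)=L_\theta(x_j,y_j)-(y_j-x_j)=hu_jQ(h\xi_j,hu_j).
\]

Let $h$ be small, and suppose that $\theta\in W_h$ satisfies
\begin{equation}\label{eq:ball}
\norm{\theta}\le\varepsilon_0,\qquad \max_j|\delta_j(\theta)|\le h^{m+a}/4 .
\end{equation}
We claim that the answers of the above run are admissible for the instance $\theta$. For an inverse retraction call, the error is $|\delta_j(\theta)|$. For a retraction call, the exact answer $y$ solves $L_\theta(x_j,y)=y_j-x_j$. Hence $|y-y_j|\le2|\delta_j(\theta)|$ and $d(y,y_j)\le4|\delta_j(\theta)|$, which proves the claim.

With the same data and the same answers, the scheme returns the same point. This point is within $O(h^m)$ of both $ht$ and $\gamma_\theta(ht)$. Therefore
\begin{equation}\label{eq:small}
|\varphi(ht)|=|X(ht)-X(\gamma_\theta(ht))|\le2|ht-\gamma_\theta(ht)|\le Ch^m,
\end{equation}
with $C$ independent of $h$ and $\theta$.

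Equip $V\times\Rbb^K$ with the norm $\max\{\norm{\theta}/\varepsilon_0,\ 4h^{-m-a}\norm{\delta}_\infty\}$. By \eqref{eq:ball} and~\eqref{eq:small}, the linear functional $\varphi(ht)$ has norm at most $Ch^m$ on the subspace $\{(\theta,\delta(\theta)):\theta\in W_h\}$. Extend it by the Hahn--Banach theorem. This gives numbers $\lambda_j=O(h^{-a})$ and a linear functional $\psi$ on $V$ with $|\psi(\theta)|\le Ch^m\norm{\theta}/\varepsilon_0$ such that $\varphi(ht)=\psi(\theta)+\sum_j\lambda_j\delta_j(\theta)$ on $W_h$. A functional that vanishes on $W_h$ is a linear combination of the constraints~\eqref{eq:W}. So there are numbers $b_i(h)$ and $c_i(h)$ such that, for all $\theta\in V$,
\begin{equation}\label{eq:dual}
\varphi(ht)=\psi(\theta)+\sum_j\lambda_j\delta_j(\theta)+\sum_ib_i(h)\varphi(ht_i)+h\sum_ic_i(h)\big(\varphi'(ht_i)-Q(ht_i,0)\big).
\end{equation}

We insert two kinds of test elements into~\eqref{eq:dual}. First let $Q=0$ and $\varphi(x)=f(x/h)$ for a fixed polynomial $f$ of degree at most $m-1$. Then $\psi(\theta)=O(h)$, and
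\begin{equation}\label{eq:test1}
f(t)=\sum_ib_i(h)f(t_i)+\sum_ic_i(h)f'(t_i)+O(h).
\end{equation}
Next let $\varphi=0$ and $Q=(x/h)^\alpha(u/h)^k$, with $\nu\mid k$ and $\alpha+k\le m-2$. After division by $h$, we find
\begin{equation}\label{eq:test2}
\sum_j\lambda_j\xi_j^\alpha u_j^{k+1}=O(h^{m-1-\alpha-k})+
\begin{cases}\sum_ic_i(h)t_i^\alpha,&k=0,\\ 0,&k>0.\end{cases}
\end{equation}

Divide both relations by $\mu=\max_i\{1,|b_i(h)|,|c_i(h)|\}\ge1$, and rename $\lambda_j/\mu$ as $\lambda_j$. Along a sequence $h\to0$, the vector $(1,b(h),c(h))/\mu$ converges to a nonzero vector $(b_0,b,c)$. Then~\eqref{eq:test2} gives \eqref{eq:q0} and~\eqref{eq:qk}, while~\eqref{eq:test1} gives
\[
b_0f(t)=\sum_ib_if(t_i)+\sum_ic_if'(t_i)\qquad\text{whenever }\deg f\le m-1.
\]
Let $n$ be the number of nonzero $c_i$. This is a nontrivial relation between values at $N+1$ distinct points and derivatives at $n$ of them. By unisolvence of Hermite interpolation, these functionals are independent on polynomials of degree at most $N+n$. Hence $m-1<N+n$, that is, $n\ge m-N$.
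\end{proof}

\subsection{A rank inequality}

We now count the points of such a quadrature rule by forming a moment matrix with both positive and negative powers of $u_j$. For $a=0$ and $\nu=1$, the lemma is an approximate version of the bound that underlies \cite[Theorem~3.1]{DT}.

\begin{lemma}\label{lem:rank}
Let $c\in\Rbb^N$ have exactly $n\le m-1$ nonzero entries. If \eqref{eq:q0} and~\eqref{eq:qk} hold along a sequence $h\to0$, with $\lambda_j=O(h^{-a})$ and $\xi_j=O(1)$, then
\[
K\ge\frac{n(m-n)}{\nu(1+a)}.
\]
\end{lemma}
\begin{proof}
Put $\rho=h^a/|\log h|$, so that $\lambda_j\rho\to0$. For integers $k$ and $\alpha\ge0$, define
\[
S_k(\alpha)=\sum_{j:\,|u_j|>\rho}\lambda_ju_j\,\xi_j^\alpha\,(u_j/\rho)^k .
\]
For $k<0$, every term of this sum is bounded by $|\lambda_j|\rho|\xi_j|^\alpha$, which tends to zero. For $k\ge0$, every omitted term obeys the same bound, so the limit can be read from \eqref{eq:q0} and~\eqref{eq:qk}. In particular, for $k>0$ the full sum is $O(h^{m-1-\alpha-(1+a)k}|\log h|^k)$. We obtain
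\begin{equation}\label{eq:limits}
S_k(\alpha)\longrightarrow
\begin{cases}
0,&k<0,\\
\sum_ic_it_i^\alpha,&k=0,\ \alpha\le m-2,\\
0,&k>0,\ \nu\mid k,\ \alpha+(1+a)k<m-1 .
\end{cases}
\end{equation}

Let $\Delta=\nu(1+a)$ and fix $\sigma\in[0,\Delta)$. Let $r$ and $r'$ range over the integers $r\ge0$ for which $\sigma_r:=\sigma+r\Delta<m-1$, and put $A_r=\lfloor\sigma_r\rfloor\le m-2$. Form the matrix $M$ with rows $(r,\alpha)$, $0\le\alpha\le A_r$, columns $(r',\beta)$, $0\le\beta\le m-2-A_{r'}$, and entries
\[
M_{(r,\alpha),(r',\beta)}=S_{\nu(r'-r)}(\alpha+\beta)
=\sum_{j:\,|u_j|>\rho}\lambda_ju_j\,\big[\xi_j^\alpha(u_j/\rho)^{-\nu r}\big]\big[\xi_j^\beta(u_j/\rho)^{\nu r'}\big].
\]
It is a sum of at most $K$ matrices of rank at most one, so $\rank M\le K$.

The blocks with $r'<r$ tend to zero by~\eqref{eq:limits}. So do the blocks with $r'>r$, since there
\[
\alpha+\beta+(1+a)\nu(r'-r)\le m-2+(\sigma_{r'}-A_{r'})-(\sigma_r-A_r)<m-1 .
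\]
The diagonal block with index $r$ tends to $G_{A_r}$, where
\[
G_A=\Big(\sum_ic_it_i^{\alpha+\beta}\Big)_{0\le\alpha\le A,\ 0\le\beta\le m-2-A}.
\]
Rank cannot increase in the limit, and hence $K\ge\sum_r\rank G_{\lfloor\sigma+r\Delta\rfloor}$. As $\sigma$ runs through $[0,\Delta)$, the points $\sigma_r$ cover $[0,m-1)$ exactly once. Integration over $\sigma$ therefore gives
\begin{equation}\label{eq:average}
K\Delta\ge\sum_{A=0}^{m-2}\rank G_A .
\end{equation}

Let $U_l$ be the $n\times l$ Vandermonde matrix of the nodes with $c_i\ne0$. It has rank $\min\{l,n\}$, and $G_A=U_{A+1}^\top C\,U_{m-1-A}$, where $C$ is the invertible diagonal matrix of these $c_i$. Sylvester's inequality gives
\[
\rank G_A\ge\min\{A+1,n\}+\min\{m-1-A,n\}-n .
\]
Inserting this into~\eqref{eq:average} and using $n\le m-1$, we conclude that
\[
K\Delta\ge2\sum_{l=1}^{m-1}\min\{l,n\}-n(m-1)=n(m-n).\qedhere
\]
\end{proof}

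\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:quadrature} provides a vector $c$ with $n$ nonzero entries, where $m-N\le n\le N\le m-1$. The concave function $n(m-n)$ takes the value $N(m-N)$ at both ends of the range $[m-N,N]$. Lemma~\ref{lem:rank} thus gives $K\ge N(m-N)/(\nu(1+a))$.
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}. The manifolds used above are flat and their frames are parallel. The lower bound therefore remains valid if the scheme may use parallel transport for free. For linear schemes it takes the form of a classical order barrier, which refers to neither errors nor families.

\begin{corollary}
Let $N<m\le 2N$, and suppose that $t$ is not a node. For every linear scheme with fewer than $N(m-N)$ calls, there are a single instance and a constant $\kappa>0$ such that, with exact answers, $d(H(t),\gamma(ht))\ge\kappa h^{m-1}$ for all small $h$.
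\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:linear}, the error is not $O(h^m)$ on some instance. In a chart, $H(t)-\gamma(ht)$ is smooth in $h$, so it has a nonzero Taylor coefficient of order at most $m-1$.
\end{proof}

\subsection{The number of online calls}

The split of Algorithm~\ref{alg:four} into one offline and three online calls is also optimal among linear schemes, whatever the amount of preprocessing.

\begin{proposition}
Let $N\ge2$. Suppose that a linear scheme satisfies~\eqref{eq:hermite} for every second-order retraction, whenever the points $p_i$ are sufficiently close to a given point and the $v_i$ are sufficiently small. Then it makes at least three online calls.
\end{proposition}
\begin{proof}
Suppose that there are at most two online calls. The first one is a retraction whose base point and attached vectors are computed offline. An online vector can only come from a second online call, and a third would be needed to use it. Moreover, a retraction based at an online point needs such a vector to move at all. The output, which is not constant, must therefore have the form $H(t)=R_q(w(t))$. Here $q$ is a data point or an offline point, and $w(t)$ is a combination of offline vectors or velocities with the coefficient functions of the scheme.

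As before, it suffices to take $\mcal=\Rbb$. Run the scheme with $R_x(w)=x+w$ on the data $p_i=h(t_i+\sigma)$, $v_i=h$. Every offline point has the form $h(\xi+\sigma)$, with $\xi$ independent of $h$ and $\sigma$. Choose $\sigma$ so that $q=h$, and choose $i$ with $p_i\ne q$. By~\eqref{eq:hermite}, we have $w(t_i)=p_i-q$ and $\dot w(t_i)=h$.

Consider the pair $(q,p_i)$ and the pairs $(x_j,y_j)$ of the offline calls. Those off the diagonal lie on finitely many lines through the origin, which do not depend on $h$. Let $G$ be a product of linear forms with exactly one factor vanishing on each of these lines, and put $F(x,y)=(y-x)^3G(x,y)$. Then $F$ vanishes at all the pairs. Also $\partial_yF(q,p_i)\ne0$, because exactly one factor vanishes there and $q\ne0$.

The formula $\tilde R_x^{-1}(y)=y-x+F(x,y)$ defines a second-order retraction. For small $h$ it gives the same answers as $R$ to all offline calls. The resulting curve $\tilde H$ therefore solves $\tilde H(t)-q+F(q,\tilde H(t))=w(t)$ with the same $w$. It follows that $\tilde H(t_i)=p_i$ and
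\[
\dot{\tilde H}(t_i)=\frac{h}{1+\partial_yF(q,p_i)}\ne v_i ,
\]
which contradicts~\eqref{eq:hermite}.
\end{proof}

\section{Conclusion}

For deterministic, local and stable schemes that treat the retraction as a black box, order $2N$ from $N$ points and velocities costs $N^2+O(N)$ calls. The same order from $2N$ points costs at most $2N$ calls. Finite differences with small steps reduce the first count only by the factor $1+a$, up to constants, where $h^{-a}$ is the amplification of errors. In the two-point setting of~\cite{SK}, the eighteen calls of the RH scheme can be reduced to four and no further.

The lower bounds do not cover methods that exploit ambient coordinates or a formula for the differential of the inverse retraction, as in~\cite{JZ}. They show instead that such additional access can change the order of growth of the cost. We have not determined the exact value of $K_0(2N)$ for $N\ge3$, where our bounds differ by $N-1$. Our proof also varies the retraction independently of the metric, so it leaves open whether a quadratic barrier holds when $R$ is the exponential map.

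\end{document}
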